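\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title[Directional replicability in dependent studies]{Directional replicability in dependent studies: the sharp Bonferroni correction for normal estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A claim of $r$ out of $n$ directional replicability states that at least $r$ of $n$ studies have effects of one sign. The usual Bonferroni test doubles the smaller of two one-sided partial conjunction $p$-values. This amounts to multiplying the $r$th smallest $p$-value in the more favourable direction by $2(n-r+1)$. For independent normal estimators, the doubling is known to be unnecessary when $r>(n+1)/2$. We remove the assumption of independence and find the smallest valid multiplier for every $n$ and $r$. For jointly normal estimators with known variances and arbitrary unknown correlations, it is $\max\{2,\,n-r+1,\,2(n-2r+2)\}$. In this model the factor of two can therefore be omitted exactly when $n/3+1\le r\le n-1$. When only the marginal distributions are normal, we also obtain the smallest valid multiplier in closed form. It always exceeds $n-r+1$, but is at most $n-r+2$ when $r>(n+1)/2$. Finally, under joint normality, the two-sided Bonferroni confidence set for the number of positive effects needs the factor $n/(n-1)$ in place of two. The main tool is a two-sided tail inequality for the median of correlated normal variables.
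\end{abstract}

\maketitle

\section{Introduction}

Replicability analysis asks whether a finding is supported by several studies rather than driven by one of them; see \cite{bogomolov2023} for a review. The studies being compared are often dependent. Genetic association studies share control subjects \citep{lin2009}, and one cohort may be analysed in several tissues or for several outcomes. The resulting correlations are usually not reported with the summary statistics. In this work, we determine how much the Bonferroni replicability test must pay, under such dependence, for letting the data choose the direction of the effect.

Let $\theta=(\theta_1,\ldots,\theta_n)\in\mathbb R^n$ be the standardized effects in $n$ studies, and let $T_i\sim N(\theta_i,1)$ estimate $\theta_i$. Write $n^+$ and $n^-$ for the numbers of positive and negative effects. For $1\le r\le n$, the directional replicability null hypothesis is
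$$
H_{r/n}:\ n^+<r\ \land\ n^-<r,
$$
and $\Theta_0$ denotes the set of $\theta$ that satisfy it. It is the intersection of the partial conjunction hypotheses $H^+_{r/n}:n^+<r$ and $H^-_{r/n}:n^-<r$.

The right-sided and left-sided $p$-values of study $i$ are $p_i=\Phi(-T_i)$ and $q_i=\Phi(T_i)$, where $\Phi$ is the standard normal distribution function. Subscripts in parentheses indicate non-decreasing order. The Bonferroni partial conjunction $p$-values of \cite{benjamini2008},
$$
p^+_{r/n}=(n-r+1)p_{(r)},\qquad p^-_{r/n}=(n-r+1)q_{(r)},
$$
are valid for $H^+_{r/n}$ and $H^-_{r/n}$ under any dependence. Following \cite{owen2009}, it is customary to test $H_{r/n}$ with $2\min\{p^+_{r/n},p^-_{r/n}\}$; see also \cite{wang2022} and \cite{jaljuli2023}.

\begin{definition}
Let $s_{r/n}=\min\{p_{(r)},q_{(r)}\}$. A constant $K>0$ is a valid multiplier in a given model for $T=(T_1,\ldots,T_n)$ if $\pr(Ks_{r/n}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$ and every distribution in the model with $\theta\in\Theta_0$.
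\end{definition}

The customary multiplier is $2(n-r+1)$, and omitting the factor of two means using $n-r+1$. \cite{djordjilovic2025} showed that, for independent estimators, $n-r+1$ is valid when $r>(n+1)/2$ and when $(n,r)=(3,2)$, and that it can fail for small $r$. Their proof uses independence to differentiate the Type I error probability one study at a time. Yet validity under dependence is the main reason for choosing the Bonferroni method. Dependence is also known to matter here: for $n=r=2$, the full factor of two is needed as the correlation tends to one \citep{russek1993,miller2024}.

In Section \ref{sec:normal} we find the smallest valid multiplier when $T$ is jointly normal with an arbitrary correlation matrix. The result shows that, among all $r\ge n/3+1$, the case $r=n$ is the only one in which correlation forces a correction. In Section \ref{sec:arbitrary} we find the smallest valid multiplier when nothing is assumed beyond the normal marginals. Section \ref{sec:adaptive} deals with inference on the number of effects of a given sign.

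Throughout, we write
$$
k=r-1,\qquad m=n-r+1,\qquad z=m-k=n-2r+2 .
$$
Under $H_{r/n}$, at least $m$ effects are non-positive and at least $m$ are non-negative. If $z\ge1$, at least $z$ effects are zero. The condition $z\le0$ is the same as $r>(n+1)/2$. If $u=\Phi(-t)$, then
\begin{equation}\label{eq:event}
[s_{r/n}\le u]=[T_{(m)}\ge t]\cup[T_{(r)}\le -t].
\end{equation}
The first event says that at least $r$ estimators are at least $t$, and the second that at least $r$ are at most $-t$.

\section{Directional replicability when the estimators are jointly normal}\label{sec:normal}

In this section $T\sim N(\theta,\Sigma)$, where $\Sigma$ is an unknown correlation matrix, possibly singular.

\begin{theorem}\label{thm:normal}
Let $1\le r\le n$ and
$$
K_{r/n}=\max\{2,\ n-r+1,\ 2(n-2r+2)\}.
$$
For every $\alpha\in(0,1)$,
\begin{equation}\label{eq:size}
1-e^{-\alpha}\ \le\ \sup_{\theta\in\Theta_0,\ \Sigma}\pr_{\theta,\Sigma}(K_{r/n}\,s_{r/n}\le\alpha)\ \le\ \alpha,
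\end{equation}
and $K_{r/n}$ is the smallest valid multiplier in the jointly normal model. In particular, $\min\{p^+_{r/n},p^-_{r/n}\}$ is a valid $p$-value for $H_{r/n}$ under every correlation matrix if and only if $n/3+1\le r\le n-1$.
\end{theorem}

The proof divides the studies into groups and bounds the two tails of each group median together. Let $\xi$ be a standard normal vector in $\mathbb R^d$. Jointly normal variables with variances at most one can be represented as $\mu_i+\langle v_i,\xi\rangle$ with $\|v_i\|\le1$, and we treat them as functions of $\xi$. These functions are 1-Lipschitz, and so are their maxima, minima and other order statistics.

We use the Gaussian isoperimetric inequality \citep{borell1975,sudakov1978} in the following form. If $f$ is 1-Lipschitz, $a,c\in\mathbb R$ and $t\ge0$, then
\begin{equation}\label{eq:iso}
\pr\{f(\xi)\le c\}\ge\Phi(a)\quad\Longrightarrow\quad \pr\{f(\xi)\le c+t\}\ge\Phi(a+t).
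\end{equation}
The order statistics in \eqref{eq:event} need not be centred at zero, and a direct application of \eqref{eq:iso} gives a bound above $\alpha$ (see Lemma \ref{lem:separated}). We therefore apply it to an odd function obtained by reflection.

\begin{lemma}\label{lem:crossing}
Let $t\ge0$ and $Z=\langle v,\xi\rangle$ with $\|v\|\le1$. Let $h$ be a 1-Lipschitz function such that, for some $v'\in\mathbb R^d$, $h(\omega)\le\langle v',\omega\rangle$ for all $\omega$. Then
$$
\pr(Z\le t<h)\le\pr(Z<-t\le h)+\Phi(-t)-\pr(Z>t).
$$
\end{lemma}

\begin{proof}
If $v'=v$, the left-hand side is zero, and the claim follows from $\pr(Z>t)\le\Phi(-t)$. Otherwise let $w=v'-v$, $D=\{\omega:\langle w,\omega\rangle>0\}$ and $f=\max(Z,h)$. Outside $D$ we have $h\le Z$, and hence $f=Z$. In particular, $f$ is odd on the hyperplane that bounds $D$. Thus
$$
F(\omega)=\begin{cases}f(\omega),&\langle w,\omega\rangle\ge0,\\ -f(-\omega),&\langle w,\omega\rangle\le0\end{cases}
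$$
is well defined and odd. It is 1-Lipschitz on each of the two closed half-spaces. Splitting a segment where it meets the hyperplane shows that it is 1-Lipschitz on $\mathbb R^d$.

Since $F$ is odd, $\pr(F\le0)\ge1/2$, and \eqref{eq:iso} gives $\pr(F>t)\le\Phi(-t)$. As $\xi$ and $-\xi$ have the same distribution,
$$
\pr(|f|>t,\ \xi\in D)=\tfrac12\pr(|F|>t)=\pr(F>t)\le\Phi(-t).
$$
For the same reason $\pr(|Z|>t,\ \xi\in D)=\pr(Z>t)$. Since $f=Z$ outside $D$,
$$
\pr(|f|>t)-\pr(|Z|>t)\le\Phi(-t)-\pr(Z>t).
$$
The left-hand side equals $\pr(Z\le t<h)-\pr(Z<-t\le h)$.
\end{proof}

\begin{proposition}\label{prop:median}
Let $X_1,\ldots,X_j,Y_1,\ldots,Y_j,Z$ be jointly normal with variances at most one and arbitrary correlations. Assume that $EX_i\le0\le EY_i$ for all $i$ and that $EZ=0$. Let $t\ge0$ and $u=\Phi(-t)$.
\begin{enumerate}
\item[(a)] If $j\ge0$ and $M$ is the median of all $2j+1$ variables, then
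$$\pr(|M|>t)\le\max\{2,j+1\}\,u.$$
\item[(b)] If $j\ge2$, and $h$ and $g$ are the $j$th and $(j+1)$th smallest of the $2j$ variables $X_1,\ldots,X_j,Y_1,\ldots,Y_j$, then
$$\pr(h>t)+\pr(g<-t)\le ju.$$
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is immediate for $j=0$. For $j\ge1$, define $h$ and $g$ as in (b). We first show that
\begin{equation}\label{eq:recursion}
\pr(|M|>t)\le2u+(1-1/j)\{\pr(h>t)+\pr(g<-t)\}.
\end{equation}
Let $u_0=\pr(Z>t)$ and
\begin{align*}
G^+&=\pr(Z\le t<h),& L^+&=\pr(Z<-t\le h),\\
G^-&=\pr(g<-t\le Z),& L^-&=\pr(g\le t<Z).
\end{align*}
The median $M$ is the point of $[h,g]$ closest to $Z$. Hence $\pr(M>t)=u_0+G^+-L^-$ and $\pr(M<-t)=u_0+G^--L^+$. With $G=G^++G^-$ and $L=L^++L^-$,
\begin{equation}\label{eq:gainloss}
\pr(|M|>t)=2u_0+G-L .
\end{equation}

The $j$th smallest member of a collection is at most the largest of any $j$ members. Therefore $h\le\max_iX_i$, and $h=\max_ih_i$ with $h_i=\min(h,X_i)$. Each $h_i$ is 1-Lipschitz and is bounded above by the linear function $X_i-EX_i$. Lemma \ref{lem:crossing} and $h_i\le h$ give
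\begin{align*}
G^+&\le\sum_{i=1}^j\pr(Z\le t<h_i)\\
&\le\sum_{i=1}^j\{\pr(Z<-t\le h_i)+u-u_0\}\le j(L^++u-u_0).
\end{align*}
Changing the signs of all variables gives $G^-\le j(L^-+u-u_0)$. Thus $L\ge G/j-2(u-u_0)$, and \eqref{eq:gainloss} is at most $2u+(1-1/j)G$. Since $G\le\pr(h>t)+\pr(g<-t)$, this proves \eqref{eq:recursion}.

For $j=1$, inequality \eqref{eq:recursion} is (a). Now let $j\ge2$ and suppose that (a) holds for $j-1$. Choose $\lambda\in[0,1]$ so that $Z'=\lambda X_j+(1-\lambda)Y_j$ has mean zero. Its variance is at most one. Let $M'$ be the median of $Z'$ and the $2j-2$ variables $X_i,Y_i$ with $i<j$.

If $h>t$, at least $j+1$ of the $2j$ variables in (b) exceed $t$. If $X_j$ and $Y_j$ both do, then so do $Z'$ and at least $j-1$ of the other $2j-2$ variables. If they do not both exceed $t$, then at least $j$ of the other $2j-2$ variables do. In either case $M'>t$. In the same way, $g<-t$ implies $M'<-t$. Hence
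$$
\pr(h>t)+\pr(g<-t)\le\pr(|M'|>t)\le ju,
$$
which is (b). Substituting in \eqref{eq:recursion} gives $\pr(|M|>t)\le(j+1)u$, which is (a) for $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Let $u=\alpha/K_{r/n}$ and $t=-\Phi^{-1}(u)$. Since $K_{r/n}\ge2$, we have $t>0$. Each $T_i$ has a continuous distribution, so by \eqref{eq:event} the upper bound in \eqref{eq:size} is equivalent to
\begin{equation}\label{eq:tail}
\pr(T_{(m)}>t\ \text{ or }\ T_{(r)}<-t)\le K_{r/n}\Phi(-t),\qquad\theta\in\Theta_0 .
\end{equation}
Label the studies so that $\theta_1\le\cdots\le\theta_n$. Then $\theta_i\le0$ for $i\le m$, and $\theta_i\ge0$ for $i>k$. Note that $T_{(r)}$ is the $m$th largest estimator.

Suppose that $z\le0$, so that $n\ge2m$. Take the first $m$ estimators as $X_1,\ldots,X_m$ and the last $m$ as $Y_1,\ldots,Y_m$. If $m\ge2$, then $T_{(m)}\le h$ and $T_{(r)}\ge g$, and Proposition \ref{prop:median}(b) bounds the probability in \eqref{eq:tail} by $mu$. If $m=1$, it is at most $\pr(X_1>t)+\pr(Y_1<-t)\le2u$.

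Suppose that $z\ge1$. The $z$ effects $\theta_{k+1},\ldots,\theta_m$ are zero. The other studies form $k$ pairs, each with one non-positive and one non-negative effect. Divide the studies into $z$ groups, so that group $l$ consists of one of the $z$ middle studies and $j_l\ge0$ pairs, with $\sum_lj_l=k$. Let $M_l$ be the median of the estimators in group $l$. At least $\sum_l(j_l+1)=m$ estimators are at most $\max_lM_l$, so $T_{(m)}\le\max_lM_l$. Likewise $T_{(r)}\ge\min_lM_l$. By Proposition \ref{prop:median}(a), the probability in \eqref{eq:tail} is at most
$$
\sum_{l=1}^z\pr(|M_l|>t)\le u\sum_{l=1}^z\max\{2,j_l+1\}.
$$
If $k\le z$, we can take every $j_l\le1$, and the bound is $2zu$. If $k>z$, we can take every $j_l\ge1$, and the bound is $mu$. This proves \eqref{eq:tail}.

For the lower bound, consider the three possible values of $K_{r/n}$. If $K_{r/n}=2$, take $\theta=0$ and $T_1=\cdots=T_n$. The rejection probability is then $\alpha$. If $K_{r/n}=m$, take independent estimators, let $k$ effects tend to $\infty$ and set the others to zero. The limiting rejection probability is at least $1-(1-\alpha/m)^m$. If $K_{r/n}=2z$, take independent estimators, let $k$ effects tend to $\infty$ and $k$ to $-\infty$, and set the others to zero. The limit is $1-(1-\alpha/z)^z$. All three values are at least $1-e^{-\alpha}$. The last two configurations are the concordant and discordant ones of \cite{djordjilovic2025}.

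A test with multiplier $K<K_{r/n}$ and small level $\alpha$ is the test with multiplier $K_{r/n}$ and level $\alpha K_{r/n}/K$. Its size is thus at least $1-\exp(-\alpha K_{r/n}/K)$, which exceeds $\alpha$ when $\alpha$ is small enough. Finally, $K_{r/n}=m$ if and only if $m\ge2$ and $m\ge2z$, that is, $r\le n-1$ and $3r\ge n+3$.
\end{proof}

\begin{remark}
At $\alpha=0.05$, the size in \eqref{eq:size} lies between $0.0487$ and $0.05$ for all $n$ and $r$. For $n=3$ and $r=2$, the test compares the absolute value of the median estimator with $1.96$, whatever the correlations. For $n=20$, the factor of two can be omitted for $8\le r\le19$. This includes the values $r\in\{8,9,10\}$ that Remark 1 of \cite{djordjilovic2025} leaves undecided under independence.
\end{remark}

The test also controls wrong sign claims, and remains valid when a common scale parameter is estimated independently (Proposition \ref{prop:sign} in the Supplementary material).

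\section{Directional replicability when the dependence is arbitrary}\label{sec:arbitrary}

We now assume only that $T_i\sim N(\theta_i,1)$ for each $i$, and allow every joint distribution with these marginals. Some correction for the direction is then always necessary, so joint normality cannot be dropped from Theorem \ref{thm:normal}. For $r>(n+1)/2$, however, it is enough to add one to the one-sided multiplier.

\begin{theorem}\label{thm:arbitrary}
Let $1\le r\le n$. For normal marginals with unit variances and arbitrary dependence, the smallest valid multiplier is
$$
K^*_{r/n}=
\begin{cases}
m+\dfrac{k}{m(1-z)},& r>(n+1)/2,\\[3mm]
\max\left\{m+\dfrac{m+k/m}{r},\ \ z+\sqrt{z^2+4k}\right\},& r\le(n+1)/2.
\end{cases}
$$
It always exceeds $n-r+1$, and it is at most $n-r+2$ when $r>(n+1)/2$.
\end{theorem}

\begin{proof}
Fix $\theta\in\Theta_0$ and $t\in\mathbb R$, and let $u=\Phi(-t)$. Define
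\begin{align*}
a_i&=\pr(T_i\ge t)/u,& x&=\pr(T_{(m)}\ge t)/u,\\
b_i&=\pr(T_i\le-t)/u,& y&=\pr(T_{(r)}\le-t)/u,
\end{align*}
and put $\bar a_i=\min(a_i,x)$ and $\bar b_i=\min(b_i,y)$. By \eqref{eq:event}, validity follows if $x+y\le K^*_{r/n}$. By symmetry we may assume that $x\ge y$.

Since $\Phi$ is log-concave, $\Phi(\theta_i-t)\Phi(-\theta_i-t)\le u^2$, and hence $\bar a_i\bar b_i\le1$. Next we use the counting argument behind the bound of \cite{ruger1978}. On the event $[T_{(m)}\ge t]$ at least $r$ estimators are at least $t$, so $r\pr(T_{(m)}\ge t)\le\sum_i\pr(T_i\ge t,\ T_{(m)}\ge t)$. This and its mirror image give
\begin{equation}\label{eq:count}
rx\le\sum_{i=1}^n\bar a_i,\qquad ry\le\sum_{i=1}^n\bar b_i .
\end{equation}
Let $I$ be a set of $m$ indices with $\theta_i\le0$. Then $\bar a_i\le1$ for $i\in I$, so $rx\le m+kx$, that is, $x\le m$.

\emph{Validity when $r>(n+1)/2$.} Here $k\ge m$. Put $\nu=1-z=k-m+1$ and $y_0=k/(m\nu)$, so that $K^*_{r/n}=m+y_0$. We have $1/m\le y_0\le1$, because $\nu\le k$ and $m\nu-k=(m-1)(k-m)\ge0$. If $m=1$, then $x+y\le2=K^*_{r/n}$. If $y\le y_0$, then $x+y\le m+y_0$. So assume that $m\ge2$ and $y>y_0$.

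Expanding $(x-\bar a_i)(y-\bar b_i)\ge0$ gives $y\bar a_i+x\bar b_i\le xy+1$ for every $i$. For $i\in I$ we also have $y\bar a_i+x\bar b_i\le xy+y$. By \eqref{eq:count}, $2rxy\le nxy+k+m\min(y,1)$. Since $2r-n=\nu+1$,
$$
(\nu+1)xy\le k+m\min(y,1).
$$
If $y\ge1$, then $x+y\le1+xy\le1+n/(\nu+1)$. If $y_0<y<1$, then $x+y\le y+(m+k/y)/(\nu+1)$. This bound is convex in $y$, and equals $m+y_0$ at $y_0$ and $1+n/(\nu+1)$ at $1$. It remains to compare
\begin{align*}
1+\frac n{\nu+1}&=2+(m-1)\frac2{\nu+1},\\
m+y_0&=2+(m-1)\left(1-\frac{1-1/\nu}{m}\right).
\end{align*}
For $m\ge2$ the last bracket is at least $(\nu+1)/(2\nu)\ge2/(\nu+1)$. Hence $x+y\le m+y_0$.

\emph{Validity when $r\le(n+1)/2$.} Here $m\ge r$, so $K^*_{r/n}\ge m+1$, and we may assume that $x\ge y>1$. Expanding $(1-\bar a_i)(y-\bar b_i)\ge0$ for $i\in I$, and $(x-\bar a_i)(xy-\bar b_i)\ge0$ for $i\notin I$, gives
$$
y\bar a_i+\bar b_i\le\begin{cases}y+1,&i\in I,\\ xy+1/x,&i\notin I.\end{cases}
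$$
By \eqref{eq:count}, $r(xy+y)\le m(y+1)+k(xy+1/x)$, which simplifies to
$$
y(x+1-z)\le m+k/x .
$$
Let $x_0=(z+\sqrt{z^2+4k})/2$, so that $x_0=z+k/x_0\ge z\ge1$. If $x\le x_0$, then $x+y\le2x_0\le K^*_{r/n}$. Otherwise $x_0<x\le m$ and
$$
x+y\le\psi(x),\qquad\text{where }\ \psi(x)=x+\frac{m+k/x}{x+1-z}.
$$
On $[x_0,m]$ the fraction is a product of two positive, non-increasing, convex functions, so $\psi$ is convex. Its values at the endpoints are $\psi(x_0)=2x_0$ and $\psi(m)=m+(m+k/m)/r$. The larger of these is $K^*_{r/n}$.

\emph{Sharpness.} We now choose numbers $a_i>0$, $b_i=1/a_i$, $x$ and $y$ for which both inequalities in \eqref{eq:count} are equalities. Substitution verifies this for each of the following choices.
\begin{enumerate}
\item[(i)] For $r>(n+1)/2$: $k$ of the $a_i$ equal $m$, the others equal $1$, and $(x,y)=(m,y_0)$.
\item[(ii)] For $r\le(n+1)/2$: the same $a_i$, with $x=m$ and $y=(m+k/m)/r$.
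\item[(iii)] For $r\le(n+1)/2$: $k$ of the $a_i$ equal $x_0$, another $k$ equal $1/x_0$, the remaining $z$ equal $1$, and $x=y=x_0$.
\end{enumerate}
Take a choice with $x+y=K^*_{r/n}$ and set $\theta_i=(\log a_i)/t$ for $t>0$. Then $\theta\in\Theta_0$. As $t\to\infty$, we have $\Phi(\theta_i-t)/u\to a_i$ and $\Phi(-\theta_i-t)/u\to b_i$. Fix $\eta\in(0,1)$. For all large $t$,
\begin{equation}\label{eq:room}
\Phi(\theta_i-t)\ge\eta ua_i,\qquad\Phi(-\theta_i-t)\ge\eta ub_i,\qquad\eta u(x+y)<1 .
\end{equation}

Take disjoint events $E$ and $E'$ with probabilities $\eta ux$ and $\eta uy$, each represented as a circle whose circumference is its probability. As in systematic sampling \citep{madow1949}, lay half-open arcs $E_1,\ldots,E_n$ of lengths $\eta u\bar a_i$ end to end around $E$. No arc is longer than the circle, and together they go around it $r$ times. Each point of $E$ therefore lies in $r$ different arcs. Construct arcs $E'_i$ of lengths $\eta u\bar b_i$ in $E'$ in the same way.

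On $E_i$, draw $T_i$ from $N(\theta_i,1)$ conditioned on $[t,\infty)$. On $E'_i$, draw it from $N(\theta_i,1)$ conditioned on $(-\infty,-t]$. Elsewhere, draw it from the remaining part of $N(\theta_i,1)$, which is a non-negative measure by \eqref{eq:room}. Then $T_i\sim N(\theta_i,1)$, and $s_{r/n}\le u$ on $E\cup E'$. Hence $\pr(s_{r/n}\le u)\ge\eta K^*_{r/n}u$ for all small $u$. Every valid multiplier is thus at least $\eta K^*_{r/n}$, and we let $\eta\to1$.
\end{proof}

Table \ref{tab} compares the multipliers for $n=20$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccccccc}
\hline
$r$&2&5&7&8&10&11&15&19&20\\
\hline
Direction prespecified&19&16&14&13&11&10&6&2&1\\
Jointly normal&36&24&16&13&11&10&6&2&2\\
Arbitrary dependence&36.11&24.65&17.38&14.69&12.18&11&6.26&2.53&2\\
Doubling&38&32&28&26&22&20&12&4&2\\
\hline
\end{tabular}
\medskip
\caption{\label{tab}Multipliers for $n=20$ studies. From top to bottom, the rows show $n-r+1$, $K_{r/n}$, $K^*_{r/n}$ (rounded) and $2(n-r+1)$.}
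\end{table}

\section{Data adaptive choice of $r$}\label{sec:adaptive}

\cite{djordjilovic2025} obtain a lower confidence bound for $\max\{n^+,n^-\}$ by testing the hypotheses $H_{r/n}$ in increasing order of $r$, starting above $(n+1)/2$. With the multipliers of Theorem \ref{thm:normal} or \ref{thm:arbitrary}, their procedure applies in the corresponding dependence model and can start from any prespecified $r$. Indeed, the bound can be too large only if the first true hypothesis in the sequence is rejected.

One may instead want to bound the number of positive effects from both sides. If $n^+=l$, then $H^+_{(l+1)/n}$ and $H^-_{(n-l+1)/n}$ are both true. Inverting their Bonferroni tests, each at level $\alpha$, gives
$$
C_\alpha=\left\{l\in\{0,\ldots,n\}:\ p^+_{(l+1)/n}>\alpha\ \text{ and }\ p^-_{(n-l+1)/n}>\alpha\right\},
$$
where $p^\pm_{(n+1)/n}=1$. The union bound shows that $C_{\alpha/2}$ covers $n^+$ with probability at least $1-\alpha$. Under joint normality, $\alpha/2$ can be replaced by $\alpha(n-1)/n$.

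\begin{theorem}\label{thm:set}
Let $n\ge2$, $\alpha\in(0,1/2)$ and $T\sim N(\theta,\Sigma)$. Then
$$
\sup_{\theta\in\mathbb R^n,\ \Sigma}\pr_{\theta,\Sigma}(n^+\notin C_\alpha)=\frac{n}{n-1}\,\alpha,
$$
where $\Sigma$ ranges over all correlation matrices.
\end{theorem}

Here the two tails have different thresholds, and we use \eqref{eq:iso} directly.

\begin{lemma}\label{lem:separated}
Let $\alpha\in(0,1/2)$, $c_1,c_2\ge1$ and $\Phi(-t_i)=\alpha/c_i$ for $i=1,2$. Let $f$ be 1-Lipschitz, and let $A\subseteq[f(\xi)\ge t_1]$ and $B\subseteq[f(\xi)\le-t_2]$ be events, each of probability at most $\alpha$. Then
$$\pr(A)+\pr(B)\le\alpha\left(1+\frac1{c_1c_2}\right).$$
\end{lemma}

\begin{proof}
We may assume that both probabilities are positive. Write $\pr(A)=\Phi(-a)$, $\pr(B)=\Phi(-b)$ and $\alpha=\Phi(-t_0)$. Then $a,b,t_1,t_2\ge t_0>0$. By \eqref{eq:iso}, $\pr(f\le t_1-\epsilon)\ge\Phi(t_1+t_2-\epsilon-b)$ for all small $\epsilon>0$. Hence $\pr(A)\le\Phi(b-t_1-t_2)$, that is, $a+b\ge t_1+t_2$.

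Choose $a'\in[t_0,a]$ and $b'\in[t_0,b]$ with $a'+b'=t_1+t_2$. The function $s\mapsto\Phi(-s)$ is decreasing and convex on $[0,\infty)$, so
$$
\pr(A)+\pr(B)\le\Phi(-a')+\Phi(-b')\le\Phi(-t_0)+\Phi(t_0-t_1-t_2).
$$
By log-concavity, $\Phi(-t_0)\Phi(t_0-t_1-t_2)\le\Phi(-t_1)\Phi(-t_2)$. The last term in the display is therefore at most $\alpha/(c_1c_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:set}]
Let $j=n-n^+$. If $j\in\{0,n\}$, only one of the two tests can exclude $n^+$, and it does so with probability at most $\alpha$. Otherwise $[n^+\notin C_\alpha]=A\cup B$, where
$$
A=[T_{(j)}\ge t_1],\qquad B=[T_{(j+1)}\le-t_2],
$$
with $\Phi(-t_1)=\alpha/j$ and $\Phi(-t_2)=\alpha/(n-j)$. Each event is the rejection of a true hypothesis at level $\alpha$. Lemma \ref{lem:separated} with $f=T_{(j)}$ gives
$$
\pr(n^+\notin C_\alpha)\le\alpha\left\{1+\frac1{j(n-j)}\right\}\le\frac n{n-1}\,\alpha .
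$$
For the reverse inequality, let all correlations equal one and take $\theta=(0,\delta,\ldots,\delta)$ with $\delta>0$, so that $j=1$. The events $A$ and $B$ are disjoint, $\pr(A)=\alpha$, and $\pr(B)\to\alpha/(n-1)$ as $\delta\to0$.
\end{proof}

\section{Discussion}

For independent studies and $r=n$, the use of the one-sided critical value goes back to \cite{sasabuchi1980} and \cite{berger1989}, and \cite{djordjilovic2025} extended it to $r>(n+1)/2$. The closest results under dependence that we know of concern two parameters. After the sign of one parameter is reversed, the hypothesis studied by \cite{russek1993} and \cite{miller2024} is $H_{2/2}$, and their extreme correlation example is the source of the term $2$ in $K_{r/n}$. \cite{kim2026} allows any number of correlated estimators, but tests the different null hypothesis that all effects share a sign. Confidence bounds on the numbers of positive and non-positive effects, the target of Theorem \ref{thm:set}, were developed by \cite{heller2024}, mainly for independent $p$-values. Their bounds also hold simultaneously over subsets of studies, whereas ours concern only the full set.

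Our multipliers are optimal for the statistic $s_{r/n}$ in the worst case over the dependence. We do not claim optimality among all tests, and a smaller multiplier may be valid when $\Sigma$ is known.

The conclusion also depends on the combining function. If $\theta=0$ and all correlations equal one, the two Simes partial conjunction $p$-values are $p_1$ and $q_1$. Their minimum then has Type I error $2\alpha$ for every $r$ and every $\alpha<1/2$. \cite{hommel1983} makes the Simes $p$-value valid under any dependence by multiplying it by $c=\sum_{i=1}^m1/i$. The resulting $p$-values are at least $cp_{(r)}$ and $cq_{(r)}$. For jointly normal estimators, $r\ge(n+1)/2$ and $\alpha<1/2$, Lemma \ref{lem:separated} with $f=T_{(m)}$ therefore bounds the Type I error of their minimum by $\alpha(1+c^{-2})$. We do not know the sharp constant for this combination.

When many features are studied, the $p$-values of Theorems \ref{thm:normal} and \ref{thm:arbitrary} can be used in any multiple testing procedure that requires only marginal validity. Filtering procedures such as that of \cite{wang2022} require conditional validity, which our results do not address.

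Finally, Proposition \ref{prop:median} also gives information on the size of a replicated effect. It yields a two-sided confidence interval for any ranked mean of jointly normal estimators with known variances (Proposition \ref{prop:ranked} in the Supplementary material). For the median of an odd number $n\ge3$ of effects, the tail probability used is twice the one allowed by the union bound. Intervals for ranked means of correlated normal variables were obtained by \cite{bahmani2022} from concentration bounds of a different kind.

\appendix
\section{Supplementary material}

\begin{proposition}\label{prop:sign}
In the setting of Theorem \ref{thm:normal}, claim $n^+\ge r$ if $K_{r/n}p_{(r)}\le\alpha$, and claim $n^-\ge r$ if $K_{r/n}q_{(r)}\le\alpha$. For every $\theta\in\mathbb R^n$ and every $\Sigma$, the probability of making a false claim is at most $\alpha$.

The same holds if one observes $T_i/S$, where $S>0$ is independent of $T$, and computes the $p$-values from the distribution function $\Psi(s)=E\Phi(sS)$. This covers $t$ statistics with a common independent variance estimate.
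\end{proposition}

\begin{proof}
The first statement is the case $S=1$ of the second. Let $t>0$ satisfy $\Psi(-t)=\alpha/K_{r/n}$. Inequality \eqref{eq:tail} holds for every positive threshold. If $\theta\in\Theta_0$, we apply it conditionally on $S$, with threshold $tS$. The probability of any claim is then at most $K_{r/n}E\Phi(-tS)=\alpha$.

If $n^+\ge r>n^-$, only the negative claim is false. Fix $m$ studies with non-negative effects. The claim requires $T_i/S\le-t$ in at least one of them, so its probability is at most $m\alpha/K_{r/n}\le\alpha$. The case $n^-\ge r>n^+$ is symmetric. If $n^+\ge r$ and $n^-\ge r$, neither claim is false.
\end{proof}

\begin{proposition}\label{prop:ranked}
Let $\hat\mu_1,\ldots,\hat\mu_n$ be jointly normal with means $\mu_i$, known standard deviations $\sigma_i>0$ and arbitrary correlations. Fix $l\in\{1,\ldots,n\}$ and $\alpha\in(0,1)$, and let
$$\Phi(-t)=\frac{\alpha}{\max\{2,\ l,\ n-l+1\}}.$$
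The closed interval from the $l$th smallest of the values $\hat\mu_i-t\sigma_i$ to the $l$th smallest of the values $\hat\mu_i+t\sigma_i$ contains $\mu_{(l)}$ with probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
Let $T_i=(\hat\mu_i-\mu_{(l)})/\sigma_i$. The interval misses $\mu_{(l)}$ if and only if $|T_{(l)}|>t$. One of the $T_i$ has mean zero, a further $l-1$ have non-positive means, and the remaining $n-l$ have non-negative means. By symmetry, assume that $l-1\ge n-l$. Adjoin $2l-n-1$ constants equal to $t+1$, regarded as normal variables with variance zero. Let $M$ be the median of the resulting $2l-1$ variables. The constants change neither the number of variables that are at most $t$ nor the number below $-t$, so $[|M|>t]=[|T_{(l)}|>t]$. Proposition \ref{prop:median}(a) with $j=l-1$ bounds the probability of this event by $\max\{2,l\}\Phi(-t)=\alpha$.
\end{proof}

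\end{document}
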